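# Curvature as the Only Scaling Symmetry of Hyperbolic Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The loss of a hyperbolic neural network (HNN) depends on its weights, its curvature and its tangent point, and the sharpness of this loss has been used to learn the curvature. We ask which of these quantities the predictions of the network determine. We answer this for Möbius networks of any depth and non-increasing width, under explicit conditions that hold for almost all parameters. The class probabilities on any open set of inputs determine the depth, weights, biases, tangent points and classifier, up to one orthogonal map and one rescaling of the curvature per layer. No activation function is needed, although the corresponding Euclidean network is a single affine map. With leaky ReLU activations, the neuron-wise rescaling symmetries of Euclidean networks disappear. Consequently, at a fixed curvature, sharpness is a property of the predictor. Changing the curvature, on the other hand, makes sharpness arbitrarily large without changing any prediction. The proof combines Ax's transcendence theorem with a midpoint formula for the Möbius bias.

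**Keywords:** Hyperbolic neural networks, Identifiability, Curvature, Tangent point, Sharpness.

## 1 Introduction

A layer of a hyperbolic neural network (Ganea et al., 2018) maps a point of the Poincaré ball to a tangent space, applies a matrix, maps the result back, and adds a bias by Möbius addition. Fan et al. (2025) study the loss $\mathcal L(w,c,y)$ of such networks as a function of the parameters $w$, the curvature $c$ and the tangent point $y$. They bound the effect of moving $y$ to the origin, derive a generalization bound with a sharpness term, and learn $c$ so as to reduce sharpness.

For Euclidean networks, arguments from sharpness meet a well-known objection: rescaling neurons changes sharpness and leaves every prediction intact (Dinh et al., 2017). How far the objection applies to HNNs depends on a question that seems not to have been asked. *When do two triples $(w,c,y)$ make the same predictions?*

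Two ways are easy to see. One can rotate a hidden ball, or one can dilate it and change its curvature accordingly. In this paper, we prove that under explicit nondegeneracy conditions there is no other way. The conditions are imposed on only one of the two networks, and the networks need only agree on a small open set.

The proof uses the fact that the distances of the hidden features from the tangent points are built by alternating exponentials and logarithms. We show that the output determines this sequence, including its order. This reduces the problem to one layer, which we then recover from its behavior near the boundary of the ball.

The main results are the following.

- We find all networks of the same architecture that share a nondegenerate HNN's predictions, and show that no shallower network shares them (Theorem 3).
- We show that a nonzero tangent point cannot be moved to the origin by any change of the other parameters. We also show that the curvature becomes identifiable when inputs are given in ball coordinates (Corollaries 1 and 2).
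- We extend the classification to leaky ReLU networks, and in part to ReLU networks (Theorem 4).
- We deduce that the predictor and the curvature determine sharpness, and we obtain a normalized sharpness that the predictor alone determines (Theorem 5).

## 2 Related Work

### 2.1 Hyperbolic Neural Networks

Several identities between HNNs are known. Without Möbius biases, consecutive exponential and logarithmic maps cancel (Ganea et al., 2018; Katsman et al., 2023; Alvarado, 2026). Shimizu et al. (2021) remove a redundancy in the shift of the hyperbolic classifier. Chami et al. (2019) observe that a change of curvature can be absorbed by rescaling, and arXiv:2612.13061 (Proposition 2) proves such a statement for a full generator architecture. Orthogonal symmetries of hidden layers appear for radial networks in Ganev et al. (2021).

All of these results exhibit symmetries. We prove that a list of symmetries is complete, which to our knowledge has not been done for a deep hyperbolic architecture.

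### 2.2 Identifiability of Neural Networks

Fefferman (1994) and Vlačić and Bölcskei (2021) identify deep sigmoidal networks from their complex singularities. ReLU networks can at best be identified up to permutations and neuron-wise rescalings (Phuong and Lampert, 2020; Bona-Pellissier et al., 2023; Grillo and Montúfar, 2026), and they may have further hidden symmetries (Grigsby et al., 2023; Gegenfurtner et al., 2026). Closest in spirit, Dahlgren et al. (2026) show that skip connections remove the continuous symmetries of polynomial networks.

These works concern coordinate-wise activations, whereas a Möbius bias couples all coordinates. Our tools come from differential algebra: the theorem of Ax (1971), the dimension counting of Zilber (2005) and Kirby (2010), and the towers of elementary functions studied by Liouville and by Risch (1979).

### 2.3 Flat Minima and Reparametrization

The sharpness used by Fan et al. (2025) is that of Foret et al. (2021). In response to Dinh et al. (2017), several authors normalize sharpness against known rescalings (Tsuzuku et al., 2020; Kwon et al., 2021). Such a measure is guaranteed to be a property of the predictor only when all symmetries are known. Our classification supplies this guarantee for HNNs.

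## 3 Rigidity of Hyperbolic Operations in HNNs

We define the networks in Section 3.1 and record their evident symmetries in Section 3.2. We then derive a formula for the bias in Section 3.3 and use it to identify a single layer in Section 3.4. Throughout, "analytic" means real-analytic, and open sets are nonempty.

### 3.1 Hyperbolic Neural Networks

For $c>0$, let $\mathcal H^{d,c}=\{x\in\mathbb R^d:c\|x\|^2<1\}$ and $\lambda_y^c=2/(1-c\|y\|^2)$.

**Möbius addition.**
$$x\oplus_c b=\frac{(1+2c\langle x,b\rangle+c\|b\|^2)x+(1-c\|x\|^2)b}{1+2c\langle x,b\rangle+c^2\|x\|^2\|b\|^2}.$$

**Exponential and logarithmic maps.** The map
$$\mathrm{expm}_y^c(v)=y\oplus_c\Big(\tanh\big(\tfrac12\sqrt c\,\lambda_y^c\|v\|\big)\frac{v}{\sqrt c\,\|v\|}\Big)$$
is an analytic diffeomorphism from $\mathbb R^d$ to $\mathcal H^{d,c}$. Its inverse is $\mathrm{logm}_y^c$.

**Layers.** A network of depth $L$ takes a feature vector $h_0=u\in\mathbb R^{d_0}$ and computes
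$$x_\ell=\mathrm{expm}_{y_\ell}^{c_\ell}(A_\ell h_{\ell-1})\oplus_{c_\ell}b_\ell,\qquad h_\ell=\mathrm{logm}_{y_\ell}^{c_\ell}(x_\ell),\qquad 1\le\ell\le L.\tag{1}$$
Here $A_\ell\in\mathbb R^{d_\ell\times d_{\ell-1}}$ and $y_\ell,b_\ell\in\mathcal H^{d_\ell,c_\ell}$. When all layers share $(d,c,y)$, this is the layer of Fan et al. (2025) with a linear feed-forward map, applied $L$ times to $\mathrm{expm}_y^c(u)$. Activations are added in Section 4.4.

**Classifier.** With $c=c_L$, the logit of class $k\in\{1,\dots,K\}$ is
$$f_k=\frac{\lambda^c_{p_k}\|a_k\|}{\sqrt c}\sinh^{-1}\left(\frac{2\sqrt c\,\langle -p_k\oplus_c x_L,a_k\rangle}{(1-c\|-p_k\oplus_c x_L\|^2)\|a_k\|}\right),\qquad a_k\ne0.\tag{2}$$
The shift $p_k$ can slide along the hyperplane $\{f_k=0\}$. Following Shimizu et al. (2021), we remove this redundancy by taking $p_k\in\mathbb Ra_k$ in every network.

The *predictor* of the network is the map $u\mapsto\mathrm{softmax}(f_1,\dots,f_K)$.

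**Table 1.** Notation introduced below.

| Notation | Section | Meaning |
|---|---|---|
| $J_{y,b}$, $W_\ell$, $v_\ell$ | 3.2 | bias map, weights and features at curvature one |
| $E$, $M$, $\psi_k$, $n_k$ | 3.3 | exponential map, translation, logit and normal on the hyperboloid |
| $\chi_{y,b}$ | 3.3 | boundary factor of the bias map |
| $r_\ell$, $s_\ell$ | 4.2 | distance to the tangent point before and after the bias |
| $V_i$, $\mathbb F_i$ | 4.2 | rational spans of these distances, and their fields |

### 3.2 Symmetries of HNNs

Let $S_\ell=Q_\ell/t_\ell$ with $Q_\ell$ orthogonal and $t_\ell>0$, and let $S_0=I$. We call two networks *equivalent* if, for some such matrices,
$$\begin{gathered}c'_\ell=t_\ell^2c_\ell,\qquad y'_\ell=S_\ell y_\ell,\qquad b'_\ell=S_\ell b_\ell,\qquad A'_\ell=S_\ell A_\ell S_{\ell-1}^{-1},\\ p'_k=S_Lp_k,\qquad a'_k=t_LQ_La_k.\end{gathered}\tag{3}$$

For $S=Q/t$ we have $S(x\oplus_cb)=Sx\oplus_{t^2c}Sb$ and $\lambda^{t^2c}_{Sy}=\lambda^c_y$. Induction gives $x'_\ell=S_\ell x_\ell$ and $h'_\ell=S_\ell h_\ell$, so equivalent networks have the same logits.

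Every network is equivalent to one with all $c_\ell=1$. We use this normalization in the proofs and omit $c$. Define the *bias map*
$$J_{y,b}(v)=\lambda_y\,\mathrm{logm}_y\big(\mathrm{expm}_y(v/\lambda_y)\oplus b\big).$$
Put $J_\ell=J_{y_\ell,b_\ell}$ and $v_\ell=\lambda_{y_\ell}A_\ell h_{\ell-1}$. Then (1) becomes
$$v_1=W_1u,\qquad v_{\ell+1}=W_{\ell+1}J_\ell(v_\ell),\tag{4}$$
where $W_1=\lambda_{y_1}A_1$ and $W_\ell=(\lambda_{y_\ell}/\lambda_{y_{\ell-1}})A_\ell$ for $\ell\ge2$.

### 3.3 Midpoint Formula for the Möbius Bias

The map $\iota(x)=(1+\|x\|^2,\,2x)/(1-\|x\|^2)$ carries the ball to the hyperboloid in $\mathbb R^{1+d}$. We write $X=\iota(x)$ and $\bar X=\iota(-x)$, and likewise for other letters. Let $o=\iota(0)$ and $\eta=\mathrm{diag}(-1,1,\dots,1)$. In polar coordinates $v=r\theta$, define
$$E(v)=(\cosh r,\ \theta\sinh r),\qquad M(X)=\eta+\frac{(X+o)(X+o)^\top}{1+X_0}.$$
The matrix $M(X)$ is the symmetric Lorentz boost taking $o$ to $X$, and its inverse is $M(\bar X)$. Substitution gives the standard identities
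$$\iota(x\oplus b)=M(X)B,\qquad \iota\big(\mathrm{expm}_y(v/\lambda_y)\big)=M(Y)E(v).\tag{5}$$

By (5), the logit is $f_k=\psi_k(v_L)$, where, for the last layer $(y,b)$,
$$\psi_k(v)=\kappa_k\sinh^{-1}\big(n_k^\top E(J_{y,b}(v))\big),\qquad \kappa_k=\lambda_{p_k}\|a_k\|,\qquad n_k=M(Y)M(\bar P_k)\,(0,\hat a_k),$$
and $\hat a_k=a_k/\|a_k\|$. In particular, $n_k^\top\eta\,n_k=1$. If $p_k=\tanh(\tau/2)\hat a_k$, then $M(\bar P_k)(0,\hat a_k)=(-\sinh\tau,\ \hat a_k\cosh\tau)$. Thus $(y,\kappa_k,n_k)$ determines $(a_k,p_k)$.

The following identity is a hyperboloid form of the two-sum identity of Ungar (2008).

**Theorem 1.** *Let $J=J_{y,b}$ and $z=y\oplus b$. Then*
$$E(J(v))+\bar Z=\frac{Z^\top(E(v)+\bar Y)}{Y^\top(E(v)+\bar Y)}\,\big(E(v)+\bar Y\big).\tag{6}$$
*Consequently:*

*(a) $J=\mathrm{mid}_z^{-1}\circ\mathrm{mid}_y$, where $\mathrm{mid}_y(v)$ is the geodesic midpoint of $E(v)$ and $\bar Y$. Hence $J$ is an analytic diffeomorphism of $\mathbb R^d$. If $b\neq0$, then $J(0)\ne0$.*

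*(b) The entries of $E(J(r\theta))$ are rational functions of $\theta$ and $e^r$.*

*(c) On the unit sphere, put*
$$\chi_{y,b}(\theta)=\frac{Z^\top(1,\theta)}{Y^\top(1,\theta)}>0,\qquad \zeta_k(\theta)=n_k^\top(1,\theta),\qquad \sigma_k=\kappa_k\,\mathrm{sgn}\,\zeta_k.$$
*As $r\to\infty$,*
$$\|J(r\theta)\|=r+\log\chi_{y,b}(\theta)+o(1),\tag{7}$$
*and, wherever $\zeta_k(\theta)\neq0$,*
$$\psi_k(r\theta)=\sigma_k(\theta)\big(r+\log\chi_{y,b}(\theta)+\log|\zeta_k(\theta)|\big)+o(1).\tag{8}$$

*Proof.* Let $X=M(Y)E(v)$. By (5), $M(Y)E(J(v))=M(X)B$. Since $\eta B=-\bar B$,
$$M(X)B+\bar B=\frac{B^\top(X+o)}{o^\top(X+o)}(X+o).$$
Substitute $X+o=M(Y)(E(v)+\bar Y)$ and multiply by $M(\bar Y)$. The relations $M(Y)B=Z$, $M(Y)o=Y$ and $M(\bar Y)\bar B=\bar Z$ then give (6).

The midpoint of two points of the hyperboloid is their normalized sum, so (6) says that $\mathrm{mid}_z\circ J=\mathrm{mid}_y$. The map $\mathrm{mid}_y$ is $E$ followed by halving in normal coordinates at $\bar Y$, so it is an analytic diffeomorphism. At $v=0$ we have $E(J(0))=B$. This proves (a).

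Part (b) is immediate from (6). Formula (6) also gives $2e^{-r}E(J(r\theta))\to\chi_{y,b}(\theta)(1,\theta)$, and (c) follows. ∎

### 3.4 Rigidity of a Single Layer

In this subsection, $d\ge3$. We first show that the boundary factor determines both the tangent point and the bias.

**Lemma 1.** *Let $b\ne0$ and $\nu>0$. If $\chi_{y',b'}=\chi_{y,b}^{\,\nu}$ on an open subset of the sphere, then $\nu=1$, $y'=y$ and $b'=b$.*

*Proof.* By analyticity, the identity holds on the whole sphere. With $\beta_x(\theta)=\log\big(\iota(x)^\top(1,\theta)\big)$, it reads $\beta_{z'}-\beta_{y'}=\nu(\beta_z-\beta_y)$. Collecting equal points gives $\sum_j\tau_j\beta_{x_j}=0$, where the $x_j$ are distinct and $\sum_j\tau_j=0$.

Up to an additive constant, $\beta_{x_j}=\log(1+\langle k_j,\theta\rangle)$, where the $k_j=2x_j/(1+\|x_j\|^2)$ are distinct points of the unit ball. Choose a 2-plane through the origin on which the $k_j$ have distinct projections. On its unit circle,
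$$\beta_{x_j}=\log|1+\gamma_je^{i\varphi}|^2+\text{const},$$
with distinct complex numbers $\gamma_j$ of modulus less than one. Taking Fourier coefficients gives $\sum_j\tau_j\gamma_j^n=0$ for $n\ge1$, and this also holds for $n=0$. By the Vandermonde determinant, every $\tau_j$ is zero.

Hence $\delta_{z'}-\delta_{y'}=\nu(\delta_z-\delta_y)$ as signed measures. Since $z\ne y$, we get $\nu=1$, $y'=y$ and $z'=z$. Finally, $b=-y\oplus z=b'$. ∎

**Theorem 2.** *Let $b\neq0$ and $\mu>0$. Let primes denote an arbitrary layer and classifier of the same dimension.*

*(a) If $\|J'(\mu v)\|=\nu\|J(v)\|$ on an open set for some $\nu>0$, then $\mu=1$, $y'=y$ and $b'=b$.*

*(b) Suppose that $K\ge3$ and $n_j\ne\pm n_k$ for $j\ne k$. If $\psi_k(v)-\psi'_k(\mu v)$ is independent of $k$ on an open set, then $\mu=1$, $y'=y$, $b'=b$, and $(\kappa'_k,n'_k)=(\kappa_k,n_k)$ for all $k$.*

*Proof.* Both hypotheses extend to $\mathbb R^d$ by analyticity, after squaring in case (a).

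(a) By (7), $\mu=\nu$ and $\chi'=\chi^\nu$. Lemma 1 applies.

(b) The set $C_k=\{\zeta_k=0\}$ is a sphere of dimension $d-2\ge1$, and it determines $n_k$ up to sign. Distinct spheres of this kind meet in a set of lower dimension. Hence each sphere in the list $C_1,\dots,C_K,C'_1,\dots,C'_K$ has points that lie on no different sphere of the list. We measure jumps of step functions at such points.

By (8), the step function $\Delta=\sigma_k-\mu\sigma'_k$ is independent of $k$. Suppose that $C'_k\ne C_k$ for some $k$. Then $\Delta$ jumps across both spheres, so $\{C_j,C'_j\}=\{C_k,C'_k\}$ for every $j$. This is impossible, because $C_1,C_2,C_3$ are distinct.

Thus $n'_k=\pm n_k$ for all $k$, and $\Delta$ is a multiple of $\mathrm{sgn}\,\zeta_k$ for every $k$. This forces $\Delta=0$, so $n'_k=n_k$ and $\mu\kappa'_k=\kappa_k$.

The constant terms in (8) for classes 1 and 2 now give
$$(1-\mu^{-1})\big(\sigma_1\log|\zeta_1|-\sigma_2\log|\zeta_2|\big)=(\sigma_1-\sigma_2)\big(\mu^{-1}\log\chi'-\log\chi\big).$$
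The right side is bounded. Letting $\theta$ approach a point of $C_1\setminus C_2$ shows that $\mu=1$. Therefore $\chi'=\chi$ on an open set where $\sigma_1\ne\sigma_2$, and Lemma 1 completes the proof. ∎

We also need the fact that a layer is nonlinear along rays.

**Lemma 2.** *Let $b\ne0$ and $n_1\neq\pm n_2$, and put $\psi=\psi_1-\psi_2$. Let $W$ be a matrix such that $W^\top W$ is not a multiple of $I$. None of the following holds on an open set:*

*(a) $\partial_r\|J\|=q$ for a constant $q$;*

*(b) $\partial_r\big(\|WJ\|/\|J\|\big)=0$;*

*(c) $\partial_r^2\psi=0$.*

*Proof.* The functions $\|J\|$ and $\|WJ\|^2/\|J\|^2$ are analytic on $\mathbb R^d\setminus\{J^{-1}(0)\}$. This set is connected and contains $0$. Neither function is constant, since $J$ is onto.

If either function had zero radial derivative on an open set, it would be constant along rays near $0$ by analytic continuation. It would then be constant near $0$, and hence everywhere. This excludes (b), and also (a) with $q=0$.

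In general, (a) continues to $\langle v,\nabla\|J\|(v)\rangle=q\|v\|$ near $0$. The left side is analytic at $0$, so $q=0$.

If (c) held, then $\psi(r\theta)=\psi(0)+r\langle\nabla\psi(0),\theta\rangle$ everywhere. The slope would be continuous in $\theta$. By (8) the slope is $\sigma_1-\sigma_2$, which jumps across $C_1$. ∎

## 4 Identifiability Analyses in HNNs

Theorem 2 applies once the layers of two networks have been matched. The main difficulty is to obtain this matching from the outputs alone, since later layers might undo a difference created by earlier ones.

### 4.1 Assumptions

**Assumption 1 (Regularity).** A network is *regular* if:

- (R1) $d_0\ge d_1\ge\dots\ge d_L\ge3$, and every $A_\ell$ has full row rank;
- (R2) for $\ell\ge2$, $A_\ell^\top A_\ell$ is not a multiple of the identity;
- (R3) every $b_\ell$ is nonzero;
- (R4) $K\ge3$, and the $K$ hyperplanes of the classifier are pairwise distinct.

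For such widths and such $K$, almost every network is regular. The curvatures and tangent points are unrestricted. In a regular network, each map $u\mapsto v_\ell$ is a surjective submersion, by (4) and Theorem 1(a).

### 4.2 Auxiliary Lemmas

Fix an open ball $\Omega\subset\mathbb R^{d_0}$, and let $\mathcal M$ be the field of fractions of the analytic functions on $\Omega$. We use one external result.

**Ax's theorem** (Ax, 1971, Theorem 3, applied to $\mathcal M$). *If analytic functions $\xi_1,\dots,\xi_n$ on $\Omega$ are $\mathbb Q$-linearly independent modulo constants, then*
$$\operatorname{trdeg}_{\mathbb R}\mathbb R(\xi_1,\dots,\xi_n,e^{\xi_1},\dots,e^{\xi_n})\ge n+\operatorname{rank}(\partial\xi_i/\partial u_j).$$

By a *space* we mean a $\mathbb Q$-vector space $V$ of analytic functions on $\Omega$ that contains $\mathbb R$ and for which $\dim V:=\dim_{\mathbb Q}(V/\mathbb R)$ is finite. Let $\mathbb F(V)$ be the field of elements of $\mathcal M$ that are algebraic over $\mathbb R(u,\xi,e^\xi:\xi\in V)$. An element of $\mathcal M$ outside $\mathbb F(V)$ is therefore transcendental over it.

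Write $\operatorname{td}$ for transcendence degree over $\mathbb R(u)$. Call $V$ *tight* if $\operatorname{td}\mathbb F(V)=\dim V$. The next lemma is the standard use of Ax's inequality (Zilber, 2005; Kirby, 2010).

**Lemma 3.** *Every space satisfies $\operatorname{td}\mathbb F(V)\ge\dim V$. If $V$ and $V'$ are tight, then $V\cap V'$ is tight and $\mathbb F(V)\cap\mathbb F(V')=\mathbb F(V\cap V')$.*

*Proof.* Take a basis of $V$ modulo constants and append $\tau u_1,\dots,\tau u_{d_0}$. For all but countably many real $\tau$, the family remains independent, and its Jacobian has rank $d_0$. Ax's theorem gives transcendence degree at least $\dim V+2d_0$ over $\mathbb R$. Removing the $d_0$ functions $e^{\tau u_j}$ and passing to the base field $\mathbb R(u)$ proves the inequality.

Let $\mathbb G=\mathbb F(V)\cap\mathbb F(V')$. Extend a transcendence basis of $\mathbb G$ to one of $\mathbb F(V)$ and to one of $\mathbb F(V')$. This shows that
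$$\operatorname{td}\mathbb F(V+V')\le\dim V+\dim V'-\operatorname{td}\mathbb G.$$
Using the first claim twice, we obtain
$$\operatorname{td}\mathbb G\le\dim(V\cap V')\le\operatorname{td}\mathbb F(V\cap V')\le\operatorname{td}\mathbb G.$$
So $V\cap V'$ is tight, and $\mathbb G$ is algebraic over $\mathbb F(V\cap V')$, hence equal to it. ∎

Now take any network for which $F=f_1-f_2$ is nonconstant on $\Omega$. None of the vectors $v_\ell$ for $\ell\le L$, or $J_\ell(v_\ell)$ for $\ell<L$, can vanish identically. Shrink $\Omega$ so that they vanish nowhere, and write them in polar form:
$$v_\ell=r_\ell\theta_\ell,\qquad J_\ell(v_\ell)=s_\ell\omega_\ell.$$
With $m_\ell=\|W_{\ell+1}\omega_\ell\|$, equation (4) gives
$$r_{\ell+1}=m_\ell s_\ell.\tag{9}$$
List the radii as
$$(\xi_1,\dots,\xi_{2L-1})=(r_1,s_1,r_2,s_2,\dots,r_L).$$
Put $V_i=\mathbb R+\mathbb Q\xi_1+\dots+\mathbb Q\xi_i$ and $\mathbb F_i=\mathbb F(V_i)$. A vector is said to lie in a field if all its entries do.

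**Lemma 4.** *For any such network,*
$$v_\ell,\ r_\ell,\ \theta_\ell\in\mathbb F_{2\ell-2},\qquad e^{s_\ell},\ \omega_\ell,\ m_\ell\in\mathbb F_{2\ell-1}.\tag{10}$$
*Each $V_i$ is tight, each $\mathbb F_i$ is closed under partial derivatives, and $\nabla F\in\mathbb F_{2L-1}$.*

*Proof.* We have $v_1\in\mathbb F_0$. If $v_\ell\in\mathbb F_{2\ell-2}$, then so are $r_\ell$ and $\theta_\ell$. By Theorem 1(b), $E(J_\ell(v_\ell))\in\mathbb F_{2\ell-1}$. The functions $e^{s_\ell}$, $\omega_\ell$ and $m_\ell$ are algebraic over the entries of this vector. Finally, $v_{\ell+1}=s_\ell W_{\ell+1}\omega_\ell\in\mathbb F_{2\ell}$. This proves (10) by induction.

Thus one of $\xi_i$ and $e^{\xi_i}$ lies in $\mathbb F_{i-1}$. Passing from $V_{i-1}$ to $V_i$ either changes nothing, or raises the dimension by one and the transcendence degree by at most one. By Lemma 3, $V_i$ is tight.

If $\mathbb F_{i-1}$ is closed under derivatives, then $\nabla\xi_i\in\mathbb F_{i-1}$. Hence $\mathbb F_{i-1}(\xi_i,e^{\xi_i})$ and its algebraic extension $\mathbb F_i$ are closed under derivatives.

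Lastly, $f_k=\kappa_k\sinh^{-1}G_k$ with $G_k\in\mathbb F_{2L-1}$, so $\nabla f_k=\kappa_k\nabla G_k/\sqrt{1+G_k^2}\in\mathbb F_{2L-1}$. ∎

The key step is that, for a regular network, the chain $V_0\subset V_1\subset\cdots$ can be recovered from its last member.

**Lemma 5.** *For a regular network:*

*(a) $\dim V_i=i$ for all $i$;*

*(b) the only tight spaces contained in $V_{2L-1}$ are $V_0,\dots,V_{2L-1}$;*

*(c) $m_\ell\notin\mathbb F_{2\ell-2}$ for $\ell<L$, and $\nabla F\notin\mathbb F_{2L-2}$.*

*Proof.* We begin with an observation.

$(\ast)$ *Suppose that $e^{r_\ell}\notin\mathbb F_{2\ell-2}$. Let $H$ be analytic on the open set $v_\ell(\Omega)$ and algebraic over $\mathbb R(\theta,e^r)$. If $H(v_\ell)\in\mathbb F_{2\ell-2}$, then $\partial_rH=0$.*

Indeed, $H(v_\ell)$ is algebraic over $\mathbb R(\theta_\ell,e^{r_\ell})$. If it were transcendental over $\mathbb R(\theta_\ell)$, the exchange property would make $e^{r_\ell}$ algebraic over $\mathbb R(\theta_\ell,H(v_\ell))\subset\mathbb F_{2\ell-2}$. So $H$ is algebraic over $\mathbb R(\theta)$, and therefore $\partial_rH=0$.

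(a) For $\xi\in\xi_i+V_{i-1}$, define the *old part* of $\xi$ to be $\xi$ if $i$ is odd and $e^\xi$ if $i$ is even. Call the other of these two functions its *new part*. By (10), the old part lies in $\mathbb F_{i-1}$. If $\dim V_i=i$, tightness implies that the new part does not.

We have $\dim V_1=1$, since $r_1$ is nonconstant. Let $i\ge2$ and suppose that $\dim V_{i-1}=i-1$. We claim that
$$\text{the old part of every }\xi\in\xi_i+V_{i-1}\text{ lies outside }\mathbb F_{i-2}.\tag{11}$$

If $i=2\ell$, write $\xi=s_\ell-qr_\ell+\xi^\circ$ with $q\in\mathbb Q$ and $\xi^\circ\in V_{2\ell-2}$. By induction, $e^{r_\ell}\notin\mathbb F_{2\ell-2}$. If $e^\xi\in\mathbb F_{2\ell-2}$, then $(\ast)$ applies to $H=\exp(\|J_\ell\|-qr)$, by Theorem 1(b). This gives $\partial_r\|J_\ell\|=q$, contrary to Lemma 2(a).

If $i=2\ell+1$, use (9) to write $\xi=(m_\ell+q)s_\ell+\xi^\circ$ with $q\in\mathbb Q$ and $\xi^\circ\in V_{2\ell-1}$. By Lemma 2(b), $m_\ell$ is nonconstant, so $m_\ell+q$ is a nonzero element of $\mathbb F_{2\ell-1}$. By induction, $s_\ell\notin\mathbb F_{2\ell-1}$. Hence $\xi\notin\mathbb F_{2\ell-1}$.

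This proves (11). In particular $0\notin\xi_i+V_{i-1}$, so $\dim V_i=i$.

(b) Let $U\subset V_{2L-1}$ be tight, and let $i$ be the largest index with $V_i\subset U$. Suppose that $U\neq V_i$, and let $j$ be the least index with $U\cap V_j\not\subset V_i$. Then
$$U\cap V_j=V_i+\mathbb Q\xi\qquad\text{for some }\xi\in\xi_j+V_{j-1}.$$
The maximality of $i$ gives $j\ge i+2$. By Lemma 3, $\operatorname{td}\mathbb F(U\cap V_j)=i+1$.

This field contains $\mathbb F_i$ and both parts of $\xi$. By (11), the old part lies in $\mathbb F_{j-1}\setminus\mathbb F_i$. The new part lies outside $\mathbb F_{j-1}$. So the transcendence degree is at least $i+2$, a contradiction.

(c) The first claim follows from $(\ast)$ with $H=\|W_{\ell+1}J_\ell\|/\|J_\ell\|$, together with Lemma 2(b).

For the second, we have $\nabla F=(Dv_L)^\top\nabla\psi(v_L)$, where $Dv_L$ has full row rank and entries in $\mathbb F_{2L-2}$. If $\nabla F\in\mathbb F_{2L-2}$, then $\nabla\psi(v_L)$ lies in this field, and so does $(\partial_r\psi)(v_L)=\langle\theta_L,\nabla\psi(v_L)\rangle$. By Theorem 1(b), $\partial_r\psi$ is algebraic over $\mathbb R(\theta,e^r)$. Now $(\ast)$ contradicts Lemma 2(c). ∎

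### 4.3 Identifiability of Weights, Curvatures and Tangent Points

**Theorem 3.** *Let $\mathcal N$ be a regular network of depth $L$. Let $\mathcal N'$ be any network, of depth $L'$, whose predictor agrees with that of $\mathcal N$ on an open set.*

*(a) We have $L'\ge L$.*

*(b) If $\mathcal N'$ has the same depth and widths as $\mathcal N$, or if $\mathcal N'$ is also regular, then the two networks are equivalent in the sense of (3).*

*Proof.* Normalize all curvatures to one, and use primes for the objects of $\mathcal N'$. Equal probabilities give equal logit differences, so $F=F'$. This function is nonconstant by Lemma 2(c). Choose $\Omega$ small enough for Section 4.2 to apply to both networks.

**Step 1: the chains coincide.** By Lemmas 3 and 4, the space $U=V_{2L-1}\cap V'_{2L'-1}$ is tight and $\nabla F\in\mathbb F(U)$. By Lemma 5(b) and (c), $U=V_{2L-1}$. Hence
$$2L-1\le\dim V'_{2L'-1}\le2L'-1,$$
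which proves (a). If both networks are regular, exchanging them gives $L'=L$. So $L'=L$ in both cases of (b).

It follows that $V'_{2L-1}=V_{2L-1}$ and that $\dim V'_i=i$ for all $i$. Each $V'_i$ is tight, so Lemma 5(b) gives
$$V'_i=V_i\qquad\text{for all }i.\tag{12}$$

**Step 2: the radii after each bias are proportional.** Fix $\ell<L$. By (12),
$$s'_\ell=\nu s_\ell+\xi,\qquad r'_{\ell+1}=\mu_{\ell+1}r_{\ell+1}+qs_\ell+\xi^*,$$
where $\nu,\mu_{\ell+1},q\in\mathbb Q$ with $\nu\mu_{\ell+1}\ne0$, and $\xi,\xi^*\in V_{2\ell-1}$. Note that $V_{2\ell-1}\subset\mathbb F_{2\ell-2}$, by (10). Applying (9) to both networks gives
$$m'_\ell(\nu s_\ell+\xi)=(\mu_{\ell+1}m_\ell+q)s_\ell+\xi^*.$$
The coefficients lie in $\mathbb F_{2\ell-1}$, over which $s_\ell$ is transcendental. Therefore $\nu m'_\ell=\mu_{\ell+1}m_\ell+q$ and $m'_\ell\xi=\xi^*$.

If $\xi\ne0$, these equations put $m'_\ell$, and then $m_\ell$, in $\mathbb F_{2\ell-2}$. This contradicts Lemma 5(c). So $\xi=\xi^*=0$, and
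$$s'_\ell=\nu s_\ell,\qquad r'_{\ell+1}=\mu_{\ell+1}r_{\ell+1}+qs_\ell,\qquad\nu>0.\tag{13}$$

**Step 3: the layers are matched.** We prove by induction that
$$W'_\ell=\mu_\ell Q_\ell W_\ell Q_{\ell-1}^\top,\qquad v'_\ell=\mu_\ell Q_\ell v_\ell,\tag{14}$$
with $\mu_\ell>0$, $Q_\ell$ orthogonal and $Q_0=I$.

We use the following fact. If $W'^\top W'=\mu^2W^\top W$ with $\mu>0$, and the two matrices have equally many rows, then $W'=\mu QW$ for an orthogonal $Q$. When both networks are regular, the row counts agree because the ranks do.

For $\ell=1$, (12) gives $\|W'_1u\|=\mu_1\|W_1u\|+\gamma$, with $\mu_1\ne0$ and $\gamma\in\mathbb R$. Squaring shows that $\gamma\|W_1u\|$ is a polynomial on $\Omega$. A quadratic form of rank at least two is not the square of a polynomial, so $\gamma=0$. Then $\mu_1>0$, and (14) follows.

Suppose that (14) holds for some $\ell<L$. By the first identity in (13),
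$$\big\|J_{Q_\ell^\top y'_\ell,\,Q_\ell^\top b'_\ell}(\mu_\ell v)\big\|=\nu\|J_\ell(v)\|$$
on the open set $v_\ell(\Omega)$. Theorem 2(a) gives $\mu_\ell=1$, $y'_\ell=Q_\ell y_\ell$ and $b'_\ell=Q_\ell b_\ell$. Hence $J'_\ell(v'_\ell)=Q_\ell J_\ell(v_\ell)$. The second identity in (13) becomes
$$\|W'_{\ell+1}Q_\ell g\|=\mu_{\ell+1}\|W_{\ell+1}g\|+q\|g\|$$
for $g$ in an open set.

If $q\ne0$, squaring shows that $\|W_{\ell+1}g\|^2\|g\|^2$ is the square of a polynomial. Since $\|g\|^2$ is irreducible, it must then divide $\|W_{\ell+1}g\|^2$, contrary to (R2). So $q=0$ and $\mu_{\ell+1}>0$, and (14) holds for $\ell+1$.

**Step 4: the classifier.** Transform the last layer and the classifier of $\mathcal N'$ by $Q_L^\top$, and apply Theorem 2(b) on $v_L(\Omega)$. This gives $\mu_L=1$, and shows that $y'_L,b'_L,p'_k,a'_k$ are the images of $y_L,b_L,p_k,a_k$ under $Q_L$.

Now every $\mu_\ell$ equals one and $\lambda_{y'_\ell}=\lambda_{y_\ell}$ for every $\ell$. Thus (14) gives $A'_\ell=Q_\ell A_\ell Q_{\ell-1}^\top$, which completes (3). ∎

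At curvature zero, the logits of the corresponding network are affine in $u$ and reveal neither the depth nor the individual layers. Theorem 3 shows that this collapse is absent for every $c>0$.

Inputs may also be supplied directly as points of a ball. In that case the input curvature is identifiable.

**Corollary 1.** *Let the input be $x\in\mathcal H^{d_0,c_0}$, with $h_0=\mathrm{logm}^{c_0}_{y_0}(x)$. Let $\mathcal N$ be regular, with (R2) also holding for $\ell=1$. Suppose that $\mathcal N'$ has the same depth and widths, and the same predictor on an open set of points $x$. Then $c'_0=c_0$, $y'_0=y_0$, and (3) holds.*

*Proof.* Run Section 4.2 in the variable $x$, away from $y_0$ and $y'_0$. Put $V_{-1}=\mathbb R$ and begin the list of radii with
$$\xi_0=s_0=2\tanh^{-1}\big(\sqrt{c_0}\,\|-y_0\oplus_{c_0}x\|\big).$$
Both $e^{s_0}$ and $\omega_0=h_0/\|h_0\|$ are algebraic in $x$. Also $r_1=m_0s_0$, where $m_0$ is a positive multiple of $\|A_1\omega_0\|$ and is nonconstant by (R2).

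Lemmas 4 and 5 therefore hold with indices starting at $-1$ and with $\dim V_i=i+1$. The only additional instance of (11) is $i=1$, which is the odd case with $\ell=0$. Step 1 now gives $V'_0=V_0$, so $s'_0=\nu s_0+\text{const}$ with $\nu\ne0$.

This identity extends to the smaller of the two input balls. Each of $s_0$ and $s'_0$ is unbounded exactly at the boundary of its own ball, and is non-differentiable exactly at its own tangent point. Hence $c'_0=c_0$ and $y'_0=y_0$. Theorem 3 then applies with $u=h_0$. ∎

**Corollary 2.** *In the setting of Theorem 3(b) or Corollary 1, the predictor determines $\sqrt{c_\ell}\,\|y_\ell\|$ and $\sqrt{c_\ell}\,\|b_\ell\|$ for every layer. If some $y_\ell\ne0$, then no network of the same depth and widths with all tangent points at the origin has the same predictor.*

*Proof.* Both quantities are invariant under (3). ∎

Thus the usual choice $y=0$ restricts the model. The discrepancy that Fan et al. (2025) bound at fixed weights cannot be eliminated from the predictions by changing the weights or the curvature.

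### 4.4 Networks with Activations

For $\ell\ge2$, replace $A_\ell h_{\ell-1}$ in (1) by $A_\ell\phi(h_{\ell-1})$, where $\phi(t)=\max(t,\alpha t)$ acts on each coordinate.

**Theorem 4.** *Let $\mathcal N$ be such a network with regular parameters. Let $\mathcal N'$ have the same depth, widths and activation, and the same predictor on $\mathbb R^{d_0}$.*

*(a) Let $0<\alpha<1$. Suppose that, for $\ell\ge2$, $A_\ell$ has no zero column and $A_\ell^\top A_\ell$ is not diagonal. Then (3) holds with $Q_1,\dots,Q_{L-1}$ permutation matrices. Conversely, all such transformations preserve the logits.*

*(b) Let $\alpha=0$ and $d_1=\dots=d_L$. Suppose that some input makes every entry of $h_1,\dots,h_{L-1}$ positive. Then (3) holds.*

*Proof.* Every open set contains a ball on which no hidden unit of either network changes sign. On such a ball, the networks agree with networks of the form (1), with weights $A_{\ell+1}\Lambda_\ell$ and $A'_{\ell+1}\Lambda'_\ell$. Here $\Lambda_\ell$ and $\Lambda'_\ell$ are diagonal, with entries in $\{\alpha,1\}$.

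(a) The local network of $\mathcal N$ is regular. On each such ball, Theorem 3 therefore provides matrices $S_\ell=Q_\ell/t_\ell$ with
$$A'_1=S_1A_1,\qquad A'_{\ell+1}\phi(S_\ell h_\ell)=S_{\ell+1}A_{\ell+1}\phi(h_\ell).\tag{15}$$
The scalars $t_\ell=\sqrt{c'_\ell/c_\ell}$ do not depend on the ball. Neither does $S_1$, because $A_1$ is onto.

Suppose that $S_\ell$ does not depend on the ball, for some $\ell<L$. The union of the balls is dense, and $h_\ell$ is continuous and onto. Taking norms in (15) therefore gives
$$t_{\ell+1}^2\|A'_{\ell+1}\phi(Q_\ell h)\|^2=t_\ell^2\|A_{\ell+1}\phi(h)\|^2\qquad\text{for all }h\in\mathbb R^{d_\ell}.$$
The second derivative of the right side in the $i$th coordinate jumps across the $i$th coordinate hyperplane, because the $i$th column of $A_{\ell+1}$ is nonzero. The left side is smooth off the hyperplanes $\{(Q_\ell h)_j=0\}$. Hence $Q_\ell$ is a signed permutation.

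If $Q_\ell e_i=-e_j$, then the ratio of the values at $-e_i$ and $e_i$ is $\alpha^{-2}$ on the left and $\alpha^2$ on the right. So all signs are positive, and $S_\ell$ commutes with $\phi$.

On each ball, $\phi(h_\ell)$ covers an open set, so (15) gives $A'_{\ell+1}S_\ell=S_{\ell+1}A_{\ell+1}$. Thus $S_{\ell+1}$ does not depend on the ball either, which completes the induction. The converse holds because positive multiples of permutations commute with $\phi$.

(b) Choose the ball near the given input, so that every $\Lambda_\ell=I$. Theorem 3 gives $A'_{\ell+1}\Lambda'_\ell=S_{\ell+1}A_{\ell+1}S_\ell^{-1}$. The right side is invertible, so $\Lambda'_\ell=I$. ∎

A Euclidean leaky ReLU layer of width $d_\ell$ has $d_\ell$ independent rescalings. With a Möbius bias only one of them survives, and it changes the curvature.

**Discussion about assumptions.** Dropping any one of the four conditions in Assumption 1 makes Theorem 3 false.

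- (R1) If $y_1=0$ and $d_1\ge d_0+2$, then $h_1$ stays in the proper subspace $\operatorname{im}A_1+\mathbb Rb_1$. The matrix $A_2$ is free on its orthogonal complement.
- (R2) Take $W_2=I$ and $y_2=y_1\oplus b_1$. Theorem 1(a) gives $J_2\circ J_1=\mathrm{mid}^{-1}_{y_2\oplus b_2}\circ\mathrm{mid}_{y_1}$. Two layers with nonzero biases then collapse into one.
- (R3) If $b_\ell=0$ with $\ell<L$, then only the product $A_{\ell+1}A_\ell$ matters.
- (R4) For two classes, $(f_1,f_2)$ and $(-f_2,-f_1)$ give the same probabilities.

We do not claim that the conditions are the weakest possible. In particular, width two is not treated.

## 5 Sharpness Analyses in HNNs

In this section, all layers of a network share one curvature $c$, and the input is the feature vector $u$. As in Fan et al. (2025), the points $b_\ell$ and $p_k$ are stored as tangent vectors and sent to the ball by the exponential map. We split the parameter vector $w$ into three blocks:

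- $w_{\rm I}$ consists of $A_1$ and the tangent vectors of all $b_\ell$ and $p_k$;
- $w_{\rm II}$ consists of $A_2,\dots,A_L$;
- $w_{\rm III}$ consists of the normals $a_k$.

Let $D_t$ multiply these blocks by $t$, $1$ and $1/t$, respectively. Let $\mathcal L_{\mathcal S}$ be the cross-entropy loss on a finite training set. Omitting the tangent points from the notation, the sharpness at radius $\rho>0$ is
$$\mathcal L^{\rm sharp}_{\mathcal S}(w,c)=\max_{\|\epsilon\|\le\rho}\mathcal L_{\mathcal S}(w+\epsilon,c)-\mathcal L_{\mathcal S}(w,c).$$
Perturbed parameters need not satisfy $p_k\in\mathbb Ra_k$, and we extend (2) continuously by $f_k=0$ at $a_k=0$.

**Theorem 5.** *Let $(w,c)$ be a regular network of the form (1), or a network satisfying the hypotheses of Theorem 4(a). Let $(w',c')$ be any network with the same architecture and predictor, and put $t=\sqrt{c'/c}$.*

*(a) The sharpness of $(w',c')$ depends only on $c'$:*
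$$\mathcal L^{\rm sharp}_{\mathcal S}(w',c')=\Phi(c'):=\max_{\|\epsilon\|\le\rho}\mathcal L_{\mathcal S}(w+D_t\epsilon,c)-\mathcal L_{\mathcal S}(w,c).$$
*Every $c'>0$ occurs.*

*(b) If some training prediction is not uniform, then $\Phi(c')\to\infty$ both as $c'\to0$ and as $c'\to\infty$. Hence $\Phi$ attains its minimum at a finite positive curvature.*

*(c) Measure perturbations instead by the norm*
$$\|\epsilon\|_c^2=c\|\epsilon_{\rm I}\|^2+\|\epsilon_{\rm II}\|^2+c^{-1}\|\epsilon_{\rm III}\|^2.$$
*The resulting sharpness is the same for $(w,c)$ and $(w',c')$.*

*Proof.* By Theorem 3 or 4, $w'=OD_t^{-1}w$, where $O$ is orthogonal and preserves the three blocks. The transformation (3) preserves the logits for all parameter values, so
$$\mathcal L_{\mathcal S}(w'+\epsilon,c')=\mathcal L_{\mathcal S}(w+D_tO^{-1}\epsilon,c)\qquad\text{for all }\epsilon.\tag{16}$$
This gives the formula in (a), and taking every $Q_\ell=I$ realizes each $c'$. Since $\|D_tO^{-1}\epsilon\|_c=\|\epsilon\|_{c'}$, it also gives (c).

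For (b), first let $t\to\infty$. Every fixed change of $w_{\rm I}$ eventually becomes admissible. Choose a training point and a wrong class $k$, and move $p_k$ to $-\tanh(\tau/2)\hat a_k/\sqrt c$. The argument of $\sinh^{-1}$ in (2) is then
$$(\sinh\tau,\ \hat a_k\cosh\tau)^\top\iota(\sqrt c\,x_L),$$
which tends to $+\infty$ with $\tau$. So does the loss.

Next let $t\to0$. Every fixed change of $w_{\rm III}$ eventually becomes admissible. Some training point has a nonzero logit $f_k$, and replacing $a_k$ by $\tau a_k$ multiplies this logit by $\tau$. For one of the two signs of $\tau$, the loss tends to infinity with $|\tau|$. Finally, $\Phi$ is continuous, so it attains its minimum. ∎

**Remark.** Suppose that the Hessian of the loss exists at $(w,c)$, and let $T_{\rm I},T_{\rm II},T_{\rm III}$ be the traces of its diagonal blocks. By (16),
$$\operatorname{tr}\nabla_w^2\mathcal L_{\mathcal S}(w',c')=\frac{c'}{c}T_{\rm I}+T_{\rm II}+\frac{c}{c'}T_{\rm III}.$$
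If $T_{\rm I},T_{\rm III}>0$, the unique curvature minimizing the trace is $c\sqrt{T_{\rm III}/T_{\rm I}}$.

Theorem 5 has two consequences for curvature learning. At a fixed curvature, no function-preserving change of parameters alters sharpness, so the rescaling objection of Dinh et al. (2017) does not apply. Across curvatures it does apply: one fixed predictor, with one fixed test error, is arbitrarily sharp at very small and very large curvatures and is flattest in between. Sharpness values at different curvatures should therefore be compared in an invariant norm such as that of (c).

This does not conflict with the accuracy gains reported by Fan et al. (2025). Training algorithms are not invariant under (3), so the curvature can influence which predictor is found. Their experiments also use Euclidean backbones and, in several variants, feature clipping, which lie outside our model.

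## 6 Conclusion

We have shown that the predictions of a regular HNN determine all of its layers, up to orthogonal maps and rescalings of the curvature. The Möbius bias removes the other changes of basis available to linear networks and the neuron-wise rescalings available to leaky ReLU networks. As a result, the tangent point is part of the model, and, with the classifier in its reduced form, only the curvature can change sharpness while the predictions stay fixed.

Our results concern exact equality of predictors. They give no stability estimate, and any such estimate must deteriorate as the network approaches its Euclidean limit. Quantifying this, and classifying the symmetries of expanding layers and of general ReLU networks, remain open.

## References

Alvarado N (2026). What survives composition? A survey of hyperbolic neural networks, dynamics, and evidence. arXiv:2611.36639.

Ax J (1971). On Schanuel's conjectures. *Annals of Mathematics* 93, 252–268.

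Bona-Pellissier J, Bachoc F, Malgouyres F (2023). Parameter identifiability of a deep feedforward ReLU neural network. *Machine Learning*. arXiv:2112.12982.

Chami I, Ying R, Ré C, Leskovec J (2019). Hyperbolic graph convolutional neural networks. *NeurIPS*.

Dahlgren I, Marchetti GL, Kohn K (2026). Polynomial residual networks are generically identifiable. arXiv:2610.33738.

Dinh L, Pascanu R, Bengio S, Bengio Y (2017). Sharp minima can generalize for deep nets. *ICML*.

*Does curvature make a hyperbolic GAN generator robust to noise?* (2026). arXiv:2612.13061.

Fan X, Wu Y, Gao Z, Harandi M, Jia Y (2025). Curvature learning for generalization of hyperbolic neural networks. arXiv:2508.17232.

Fefferman C (1994). Reconstructing a neural net from its output. *Revista Matemática Iberoamericana* 10, 507–555.

Foret P, Kleiner A, Mobahi H, Neyshabur B (2021). Sharpness-aware minimization for efficiently improving generalization. *ICLR*.

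Ganea O, Bécigneul G, Hofmann T (2018). Hyperbolic neural networks. *NeurIPS*.

Ganev I, van Laarhoven T, Walters R (2021). Universal approximation and model compression for radial neural networks. arXiv:2107.02550.

Gegenfurtner JM, Grillo M, Montúfar G (2026). The symmetries of three-layer ReLU networks. arXiv:2605.18319.

Grigsby JE, Lindsey K, Rolnick D (2023). Hidden symmetries of ReLU networks. *ICML*.

Grillo M, Montúfar G (2026). Most ReLU networks admit identifiable parameters. arXiv:2605.03601.

Katsman I, Chen EM, Holalkere S, Asch A, Lou A, Lim SN, De Sa C (2023). Riemannian residual neural networks. *NeurIPS*.

Kirby J (2010). Exponential algebraicity in exponential fields. *Bulletin of the London Mathematical Society* 42, 879–890.

Kwon J, Kim J, Park H, Choi IK (2021). ASAM: Adaptive sharpness-aware minimization for scale-invariant learning of deep neural networks. *ICML*.

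Phuong M, Lampert CH (2020). Functional vs. parametric equivalence of ReLU networks. *ICLR*.

Risch RH (1979). Algebraic properties of the elementary functions of analysis. *American Journal of Mathematics* 101, 743–759.

Shimizu R, Mukuta Y, Harada T (2021). Hyperbolic neural networks++. *ICLR*.

Tsuzuku Y, Sato I, Sugiyama M (2020). Normalized flat minima: Exploring scale invariant definition of flat minima for neural networks using PAC-Bayesian analysis. *ICML*.

Ungar AA (2008). *Analytic Hyperbolic Geometry and Albert Einstein's Special Theory of Relativity*. World Scientific.

Vlačić V, Bölcskei H (2021). Affine symmetries and neural network identifiability. *Advances in Mathematics* 376. arXiv:2006.11727.

Zilber B (2005). Pseudo-exponentiation on algebraically closed fields of characteristic zero. *Annals of Pure and Applied Logic* 132, 67–95.
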